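# Proximal steps with a quasi distance: how solvability on linear problems forces a Euclidean distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the subproblem of the partial proximal method with quasi distance of Garcia Moreno, Oliveira and Soubeyran, when the regularized variable ranges over a convex body of $\mathbf R^n$. Suppose that it is solvable for $n+1$ positively spanning linear objectives, from every center and for arbitrarily large regularization parameters. We show that a continuous quasi distance with this property is Euclidean. Without the triangle inequality, the same property characterizes Bregman divergences. We also give a lower bound for inexact solutions, for quasi distances on the unit ball that are equivalent to the norm with a fixed constant. For large parameters, the worst-case error is at least of the order of the asymmetry of the squared quasi distance, and of its distance to the quadratic forms divided by $\log(n+1)$, both measured on a smaller ball. Examples show that both orders are optimal.

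## 1 Introduction

Optimization problems, variational inequalities and noncooperative games have a common formulation (Blum and Oettli, 1994), the equilibrium problem $EP(f,C)$:

$$\text{Find } u^*\in C \quad\text{such that}\quad f(u^*,u)\ge 0\quad \forall\, u\in C. \tag{1}$$

Here $C\subset\mathbf R^{n}\times\mathbf R^{n'}$ is closed and convex. We write $u=(x,y)$ and denote by $X$ the projection of $C$ on the first factor.

Konnov (2006) treated (1) by a partial proximal method, in which only $x$ is regularized. Garcia Moreno et al. (2013) replaced the Euclidean distance by a quasi distance $q$, which represents a cost to change and need not be symmetric. Given $x^k$ and $\lambda_k>0$, their subproblem asks for $\widetilde u=(\widetilde x,\widetilde y)\in C$ such that

$$f(\widetilde u,u)+\frac{\lambda_k}{2}\left(q^2(x^k,x)-q^2(\widetilde x,x)-q^2(x^k,\widetilde x)\right)\ge0\quad\forall\, u=(x,y)\in C. \tag{2}$$

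Their only structural assumption on $q$ is the following one, whose label we keep.

**P5.** There are $\alpha,\beta>0$ with $\alpha\|x-z\|\le q(z,x)\le\beta\|x-z\|$ for all $z,x\in X$.

Their convergence theorems also assume that (2) has a solution at every step, and they propose the study of other error criteria for the subproblems. This leaves two questions. For which $q$ can solvability be guaranteed on monotone problems? For the remaining $q$, how accurately can (2) be solved?

In the literature, inequalities like (2) appear as discrete evolution variational inequalities; see Ambrosio et al. (2008). The closest result that we know is due to von Renesse and Tölle (2012), who characterized Hilbert spaces among Banach spaces by the continuous-time inequality. Ohta and Sturm (2012) found a related obstruction for the heat flow on Minkowski spaces. These obstructions concern distances that are homogeneous and translation invariant from the outset.

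Bregman divergences satisfy the three-point identity of Chen and Teboulle (1993), and have been characterized by other properties in Csiszár (1991) and Banerjee et al. (2005). The smooth symmetric ones are quadratic (Boissonnat et al., 2010), and Acharyya et al. (2013) studied the triangle inequality for their symmetrizations. Recently, Li et al. (2026) determined the monotone operators for which partial proximal steps with a quadratic term exist. Here we fix the problems and let the regularization vary.

We answer both questions by testing (2) on linear objectives over a convex body $X$. We assume no smoothness, convexity, homogeneity, symmetry or translation invariance of $q$.

**i)** If $q$ is continuous and not Euclidean, then the objectives for which (2) is solvable from every center, for arbitrarily large parameters, lie in a closed half-space (Theorem 3.2). On the cube a full half-space occurs. The proof goes through a converse to the three-point identity (Theorem 3.1).

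**ii)** On the unit ball and under **P5**, the worst-case error in (2) has a lower bound that is linear in the deviation of $q^2$ from a quadratic form on an inner ball, up to a term that vanishes for large parameters (Theorem 3.3). For fixed $\alpha$ and $\beta$, the dimension enters only through a factor $1/\log(n+1)$, which is optimal (Proposition 3.2).

Section 2 collects definitions and two tools. Section 3 treats first exact and then inexact solutions. Section 4 draws the consequences for the method of Garcia Moreno et al. (2013), and Section 5 concludes.

## 2 Preliminary Results

Unless stated otherwise, $X\subset\mathbf R^n$ is a convex body, that is, a compact convex set with nonempty interior. We denote by $\|\cdot\|$ the Euclidean norm and by $B_\rho$ the closed ball of radius $\rho$ about the origin. We put $s_\pm=\max\{\pm s,0\}$.

**Definition 2.1.** *A quasi distance on $X$ is a mapping $q:X\times X\to\mathbf R_+$ such that, for all $z,w,x\in X$,*

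1. *$q(z,x)=q(x,z)=0$ if and only if $z=x$;*
2. *$q(z,x)\le q(z,w)+q(w,x)$.*

*It is Euclidean if $q^2(z,x)=\langle M(x-z),x-z\rangle$ for a symmetric positive definite matrix $M$.*

By the triangle inequality, **P5** makes $q$ Lipschitz with constant $\beta$ in each argument.

**Example 2.1.** *For $\eta>0$, let $q_\eta(z,x)=\left(\|x-z\|^2+\eta\,(x_1-z_1)_+^2\right)^{1/2}$. This is a sublinear function of $x-z$, positive for $x\neq z$. Hence it is a quasi distance, and it is not symmetric.*

**Example 2.2.** *(Garcia Moreno et al., 2013, Example 2.0.2) For $c_i^+,c_i^->0$, the formula*
$$q(z,x)=\sum_{i=1}^n\left(c_i^+(x_i-z_i)_++c_i^-(x_i-z_i)_-\right)$$
*defines a quasi distance satisfying* **P5**.

**Definition 2.2.** *A divergence is a continuous mapping $D:X\times X\to\mathbf R_+$ such that $D(z,x)=D(x,z)=0$ if and only if $z=x$. It is a Bregman divergence if there are continuous $h:X\to\mathbf R$ and $g:X\to\mathbf R^n$ with*
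$$D(z,x)=h(x)-h(z)-\langle g(z),x-z\rangle. \tag{3}$$

In (3) we have $0\le D(z,x)\le\langle g(x)-g(z),x-z\rangle$. Thus $h$ is convex and differentiable relative to $X$, with gradient $g$.

For $D=q^2/2$ and the linear bifunction $f(\widetilde u,u)=\langle a,x-\widetilde x\rangle$, condition (2) involves only the first block. This leads to the next definition.

**Definition 2.3.** *For a divergence $D$, a center $z\in X$, an objective $a\in\mathbf R^n$ and $\lambda>0$, let $S_\lambda(z,a)$ be the set of $p\in X$ such that*
$$\langle a,x-p\rangle+\lambda\left(D(z,x)-D(p,x)-D(z,p)\right)\ge0\quad\forall\,x\in X. \tag{4}$$
*The objective $a$ is admissible if, for every $z\in X$, the set of $\lambda$ with $S_\lambda(z,a)\ne\emptyset$ is unbounded.*

All half-spaces below have the origin on their boundary. A set lies in no closed half-space exactly when it positively spans $\mathbf R^n$, and $n+1$ vectors are enough for this.

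The following Whitney-type estimate is the only nonelementary result that we quote.

**Proposition 2.1.** *(Brudnyi and Kalton, 2000) There is an absolute constant $K$ with the following property. Let $H$ be continuous on a closed Euclidean ball $B\subset\mathbf R^n$, and suppose that*
$$|H(x+3v)-3H(x+2v)+3H(x+v)-H(x)|\le\delta\quad\text{whenever } x,\ x+3v\in B.$$
*Then some polynomial $P$ of degree at most two satisfies $|H-P|\le K\delta\log(n+1)$ on $B$.*

The next lemma relates the triangle inequality to affine functions.

**Lemma 2.1.** *Let $q$ be a quasi distance. Let $z=w-sd$, $w$ and $x=w+s'd$ belong to $X$, where $\|d\|=1$ and $s,s'>0$. If $\varphi=q^2(z,\cdot)-q^2(w,\cdot)$ is uniformly within $\delta\ge0$ of an affine function, then*
$$\frac{q^2(z,w)+q^2(w,z)}{s}\le\frac{2\,q(z,w)\,q(w,x)}{s'}+2\delta\left(\frac1s+\frac1{s'}\right). \tag{5}$$

**Proof.** The quotients $(\varphi(w)-\varphi(z))/s$ and $(\varphi(x)-\varphi(w))/s'$ differ by at most $2\delta(1/s+1/s')$. The first is the left side of (5). The numerator of the second is $q^2(z,x)-q^2(w,x)-q^2(z,w)$, which is at most $2q(z,w)q(w,x)$ by the triangle inequality. ■

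## 3 The subproblem and its solvability

### 3.1 Exact solutions

**Theorem 3.1.** *For a divergence $D$ on a convex body $X$, the following are equivalent:*

1. *the admissible objectives lie in no closed half-space;*
2. *$D$ is a Bregman divergence;*
3. *$S_\lambda(z,a)\ne\emptyset$ for all $z\in X$, $a\in\mathbf R^n$ and $\lambda>0$.*

**Proof.** Clearly 3 implies 1. Suppose that 2 holds, and let $p$ minimize $\langle a,\cdot\rangle+\lambda D(z,\cdot)$ on $X$. By the three-point identity
$$D(z,x)-D(p,x)-D(z,p)=\langle g(p)-g(z),x-p\rangle,$$
the optimality condition at $p$ is exactly (4). Thus 2 implies 3. We now prove that 1 implies 2.

*Step 1.* We claim that for $z\in X$ and $w\in\operatorname{int}X$ there is $\theta\in\mathbf R^n$ with
$$D(w,x)\le D(z,x)+\langle\theta,x-w\rangle\quad\forall\,x\in X. \tag{6}$$

Let $Z$ be the set of pairs $(p,\theta)\in X\times\mathbf R^n$ such that $D(p,x)\le D(z,x)+\langle\theta,x-w\rangle$ for all $x\in X$. It is closed and contains $(z,0)$. Suppose that $X$ contains the ball of radius $\rho$ about $w$. Testing at $x=w-\rho\theta/\|\theta\|$ when $\theta\ne0$, we find
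$$\rho\|\theta\|\le\|D(z,\cdot)-D(p,\cdot)\|_\infty\quad\forall\,(p,\theta)\in Z. \tag{7}$$
Hence $Z$ is compact, and we may choose $(p,\theta)\in Z$ that minimizes $D(p,w)$.

Suppose that $p\ne w$. By 1, there is an admissible $a$ with $\langle a,w-p\rangle<0$. Take $\lambda_j\to\infty$ and $p_j\in S_{\lambda_j}(p,a)$. Testing (4) at the center $p$ gives
$$D(p_j,p)+D(p,p_j)\le\lambda_j^{-1}\langle a,p-p_j\rangle\to0.$$
By compactness and continuity, $p_j\to p$. Therefore $\langle a,w-p_j\rangle<0$ for large $j$. Moreover, (4) gives
$$D(p_j,x)\le D(p,x)+\lambda_j^{-1}\langle a,x-w\rangle+\lambda_j^{-1}\langle a,w-p_j\rangle\quad\forall\,x\in X.$$
It follows that $(p_j,\theta+a/\lambda_j)\in Z$ and $D(p_j,w)<D(p,w)$ for large $j$, a contradiction. Thus $p=w$, which proves (6).

*Step 2.* Suppose that $X$ contains the balls of radius $\rho$ about both $z$ and $w$. Put $\varphi=D(w,\cdot)-D(z,\cdot)$. Applying (6) in both directions, and then (7), we obtain $\theta,\theta'$ with
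$$-\langle\theta',x-z\rangle\le\varphi(x)\le\langle\theta,x-w\rangle\quad\forall\,x\in X,\qquad \|\theta'\|\le\|\varphi\|_\infty/\rho.$$
The difference of the two bounds is the affine function $\ell(x)=\langle\theta,x-w\rangle+\langle\theta',x-z\rangle$. It is nonnegative on $X$, so its gradient has norm at most $\ell(w)/\rho$. Also $\ell(w)\le\|\theta'\|\,\|w-z\|$. Therefore
$$\sup_{x\in X}|\varphi(x)-\langle\theta,x-w\rangle|\le\frac1\rho\left(1+\frac{\operatorname{diam}X}{\rho}\right)\|\varphi\|_\infty\,\|w-z\|. \tag{8}$$

Consider the quotient of the Banach space of continuous functions on $X$ by the subspace of affine functions. Let $\Phi(z)$ be the class of $D(z,\cdot)$ in it. Since $D$ is uniformly continuous, $\|\varphi\|_\infty\to0$ as $w\to z$. Hence (8) shows that $\Phi$ has derivative zero at every interior point. It is therefore constant on $\operatorname{int}X$, and by continuity on $X$.

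Fix $z_0\in X$ and put $h=D(z_0,\cdot)$. Then $D(z,\cdot)-h$ is affine and depends continuously on $z$. Together with $D(z,z)=0$, this gives (3). ■

**Theorem 3.2.** *Let $q$ be a continuous quasi distance on a convex body $X$, and let $D=q^2/2$. If the admissible objectives lie in no closed half-space, then $q$ is Euclidean.*

**Proof.** By Theorem 3.1, $D$ has the form (3), so Lemma 2.1 applies with $\delta=0$. Take $w\in\operatorname{int}X$ and $z,x$ as in that lemma, and put
$$A=\frac{q(z,w)}{s},\quad A'=\frac{q(w,z)}{s},\quad E=\frac{q(w,x)}{s'},\quad E'=\frac{q(x,w)}{s'}.$$
Inequality (5), and the same inequality with $z$ and $x$ exchanged, read
$$A^2+A'^2\le2AE,\qquad E^2+E'^2\le2A'E'.$$
Their sum is $(A-E)^2+(A'-E')^2\le0$, so $A=E$ and $A'=E'$. The two inequalities then give $A'\le A$ and $A\le A'$. In particular $A'=E$. Since $s$ and $s'$ are arbitrary, there is a number $b(w,d)$ such that
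$$q^2(w,w+sd)=b(w,d)\,s^2\quad\text{for all real } s \text{ with } w+sd\in X. \tag{9}$$

The function $h-D(w,\cdot)$ is affine, so $h$ is a polynomial of degree at most two on every segment in $\operatorname{int}X$. By Proposition 2.1 with $\delta=0$, it is such a polynomial on every ball in $\operatorname{int}X$. By connectedness and continuity, it is a single polynomial on $X$.

Let $M$ be its Hessian. Comparing the coefficients of $s^2$ in (3) and (9) gives $b(w,d)=\langle Md,d\rangle$. Hence $q^2(w,x)=\langle M(x-w),x-w\rangle$, first for interior $w$ and then for all $w$ by continuity. Definition 2.1 makes $M$ positive definite. ■

The half-space cannot be replaced by a smaller set.

**Proposition 3.1.** *Let $X=[-1,1]^n$ and $D=q_\eta^2/2$. Then $S_\lambda(z,a)\ne\emptyset$ for all $z$ and $\lambda$ whenever $a_1\le0$. The admissible objectives form exactly the half-space $\{a:a_1\le0\}$.*

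**Proof.** Let $M=\operatorname{diag}(1+\eta,1,\dots,1)$, so that
$$q_\eta^2(z,x)=\langle M(x-z),x-z\rangle-\eta\,(x_1-z_1)_-^2.$$
Let $p$ minimize $\langle a,x\rangle+\frac\lambda2\langle M(x-z),x-z\rangle$ over $x\in X$. This problem is separable and $a_1\le0$, so $p_1\ge z_1$. The left side of (4) is then
$$\langle a+\lambda M(p-z),x-p\rangle+\frac{\lambda\eta}{2}\left((x_1-p_1)_-^2-(x_1-z_1)_-^2\right),$$
and both terms are nonnegative. The last assertion follows from Theorem 3.2, because $q_\eta$ is not Euclidean. ■

### 3.2 Inexact solutions

In this subsection $X=B_1$ and $D=q^2/2$. After rescaling $q$ and $\lambda$, assumption **P5** becomes
$$\|x-z\|\le q(z,x)\le\kappa\|x-z\|,\qquad\kappa=\beta/\alpha. \tag{10}$$
It implies
$$|D(z,x)-D(z',x)|\le2\kappa^2\|z-z'\|\quad\forall\,z,z',x\in B_1. \tag{11}$$

We measure the error of a point $p$ by its largest violation of (4). The best accuracy that can be guaranteed for unit objectives is
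$$e_\lambda(q)=\sup_{z\in B_1,\ \|a\|=1}\ \min_{p\in B_1}\ \max_{x\in B_1}\left\{\langle a,p-x\rangle-\lambda\left(D(z,x)-D(p,x)-D(z,p)\right)\right\}.$$
The choices $x=p$ and $p=z$ show that $0\le e_\lambda(q)\le2$. We compare $e_\lambda(q)$ with
$$\operatorname{asym}(q)=\max_{z,x\in B_{1/4}}|q^2(z,x)-q^2(x,z)|,$$
$$\Delta(q)=\inf_{M=M^T}\ \max_{z,x\in B_{1/4}}|q^2(z,x)-\langle M(x-z),x-z\rangle|.$$

Fix $\lambda>0$, and put $t=1/\lambda$ and $\varepsilon=e_\lambda(q)+2t$. Let $z\in B_1$ and $\|a\|=t$. Apply the definition of $e_\lambda(q)$ to the objective $a/t$, and use $\langle a,z-p\rangle-D(z,p)\le t^2/2$. We obtain $p\in B_1$ with
$$D(p,x)\le D(z,x)+\langle a,x-z\rangle+\varepsilon t\quad\forall\,x\in B_1. \tag{12}$$
We call any such $p$ an *$a$-step from $z$*. Taking $x=z$ in (12) gives
$$\|p-z\|\le\sqrt{2\varepsilon t}\le\varepsilon. \tag{13}$$

The three lemmas below assume (10) and use this notation. Constants in $O(\cdot)$ are absolute. The first lemma steers the steps toward a target, in the manner of Blackwell (1956).

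**Lemma 3.1.** *For $z,w\in B_1$ there are points $z_0=z,z_1,\dots,z_m$, with $z_{j+1}$ an $a_j$-step from $z_j$, such that*
$$\|z_m-w\|\le2\varepsilon,\qquad mt\le2\kappa^2\|z-w\|,\qquad\|z_j-w\|\le\kappa\|z-w\|\quad\forall\, j.$$
*Moreover, with $\theta=\sum_{j<m}a_j$,*
$$D(z_m,x)\le D(z,x)+\langle\theta,x-w\rangle\quad\forall\,x\in B_1. \tag{14}$$

**Proof.** As long as $\|z_j-w\|>2\varepsilon$, take $a_j=t(z_j-w)/\|z_j-w\|$. By (12),
$$D(z_{j+1},x)\le D(z_j,x)+\langle a_j,x-w\rangle-\frac t2\|z_j-w\|. \tag{15}$$
Put $q_j=q(z_j,w)$. At $x=w$ we get $q_{j+1}^2\le q_j^2-tq_j/\kappa$, and hence $q_{j+1}\le q_j-t/(2\kappa)$. Since $q_0\le\kappa\|z-w\|$, the process stops after $m$ steps with $mt\le2\kappa^2\|z-w\|$. Also $\|z_j-w\|\le q_j\le q_0$. Summing (15) gives (14). ■

Suppose that $D(z,\cdot)\le D(w,\cdot)+\gamma$. Evaluation at $w$ gives only $\|z-w\|\le\sqrt{2\gamma}$. The existence of steps makes this estimate linear.

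**Lemma 3.2.** *Let $z\in B_1$, $w\in B_{7/8}$ and $\gamma\ge0$. If $D(z,\cdot)\le D(w,\cdot)+\gamma$ on $B_1$, then*
$$\|z-w\|\le64\gamma+256\kappa^2\varepsilon.$$

**Proof.** We may assume that $r=\|z-w\|>4\varepsilon$. Apply Lemma 3.1. Then $\|z_m-z\|\ge r/2$, and (14) at $x=z$ gives $r^2/8\le\|\theta\|r$. Thus $\|\theta\|\ge r/8$.

Now take $x=w-\theta/(8\|\theta\|)\in B_1$. By (11), (14) and the hypothesis,
$$D(w,x)-4\kappa^2\varepsilon\le D(z_m,x)\le D(w,x)+\gamma-\|\theta\|/8.$$
Therefore $r\le8\|\theta\|\le64(\gamma+4\kappa^2\varepsilon)$. ■

Next we show that reversing the objectives almost retraces a path of steps. This turns the inequalities (12) into approximate equalities.

**Lemma 3.3.** *For $z,w\in B_{3/4}$, the function $D(w,\cdot)-D(z,\cdot)$ is within $O(\kappa^6\varepsilon)$ of an affine function, uniformly on $B_1$.*

**Proof.** Suppose first that $\|z-w\|\le1/(256\kappa^2)$. The path of Lemma 3.1 then lies in $B_{7/8}$, and $mt\le1/128$.

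Put $z'_m=z_m$. For $j=m-1,\dots,0$, let $z'_j$ be a $(-a_j)$-step from $z'_{j+1}$. Summing (12) along the two paths, we have for all $x\in B_1$ and $0\le j\le m$
$$D(z_m,x)\le D(z_j,x)+\sum_{i=j}^{m-1}\langle a_i,x-z_i\rangle+mt\varepsilon, \tag{16}$$
$$D(z'_j,x)\le D(z_m,x)-\sum_{i=j}^{m-1}\langle a_i,x-z'_{i+1}\rangle+mt\varepsilon. \tag{17}$$

Let $\omega=\max_j\|z'_j-z_j\|$. By (13), $\|z'_{i+1}-z_i\|\le\omega+\varepsilon$. When we add (16) and (17), the terms linear in $x$ cancel, and
$$D(z'_j,\cdot)\le D(z_j,\cdot)+\frac{\omega+3\varepsilon}{128}.$$
Lemma 3.2, applied for every $j$, gives $\omega\le\frac12(\omega+3\varepsilon)+256\kappa^2\varepsilon$. Hence $\omega\le515\kappa^2\varepsilon$.

Put $\ell(x)=\sum_{i<m}\langle a_i,x-z_i\rangle$. From (16) and (17) with $j=0$, and from (11),
$$-2\kappa^2\omega-mt(\omega+2\varepsilon)\le D(z_m,x)-D(z,x)-\ell(x)\le mt\varepsilon.$$
Replacing $z_m$ by $w$ changes the middle term by at most $4\kappa^2\varepsilon$. Thus $D(w,\cdot)-D(z,\cdot)=\ell+O(\kappa^4\varepsilon)$.

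In general, divide $[z,w]$ into $O(\kappa^2)$ segments of length at most $1/(256\kappa^2)$ and add the estimates. ■

**Theorem 3.3.** *There is an absolute constant $c>0$ such that, for every $n\ge1$, every quasi distance $q$ on $B_1$ satisfying (10), and every $\lambda>0$,*
$$e_\lambda(q)\ \ge\ \frac{c}{\kappa^7}\max\left\{\operatorname{asym}(q),\ \frac{\Delta(q)}{\log(n+1)}\right\}-\frac2\lambda. \tag{18}$$

**Proof.** By Lemma 3.3, there is $\delta=O(\kappa^6\varepsilon)$ such that $q^2(z,\cdot)-q^2(w,\cdot)$ is within $\delta$ of an affine function for all $z,w\in B_{3/4}$.

Fix $w\in B_{1/4}$ and a unit vector $d$. For $0<|s|\le1/2$, put
$$\psi(s)=\frac{q(w,w+sd)}{|s|}\in[1,\kappa].$$
Let $0<s,s'\le1/2$. The left side of (5) is at least $2q(z,w)q(w,z)/s$. Dividing (5) by $2q(z,w)\ge2s$, we get
$$\psi(-s)-\psi(s')\le\frac\delta s\left(\frac1s+\frac1{s'}\right).$$
Exchanging $z$ and $x$ gives the corresponding bound in the other direction. Hence
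$$|\psi(-s)-\psi(s')|\le\frac{2\delta}{\min\{s,s'\}^2}.$$
It follows that $|\psi(s)-\psi(1/2)|\le4\delta/s^2$ for $0<|s|\le1/2$; when $s>0$, compare both values with $\psi(-1/2)$. With $b=\psi(1/2)^2$, we obtain the approximate form of (9):
$$|q^2(w,w+sd)-bs^2|\le8\kappa\delta\qquad\text{for }|s|\le1/2. \tag{19}$$

Let $H=q^2(0,\cdot)$. Then $H-q^2(w,\cdot)$ is within $\delta$ of an affine function. By (19), the function $s\mapsto H(w+sd)-bs^2$ is within $9\kappa\delta$ of an affine function on $[-1/2,1/2]$. This has two consequences, since $w$ and $d$ are arbitrary and $B_{1/4}$ has diameter $1/2$. First, all third differences of $H$ in $B_{1/4}$ are $O(\kappa\delta)$. Second, using (19) once more,
$$q^2(w,x)=2H(w)+2H(x)-4H\left(\frac{w+x}{2}\right)+O(\kappa\delta)\quad\forall\,w,x\in B_{1/4}. \tag{20}$$

The main term of (20) is symmetric in $w$ and $x$. Therefore $\operatorname{asym}(q)=O(\kappa\delta)$.

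By Proposition 2.1, on $B_{1/4}$ the function $H$ is within $O(\kappa\delta\log(n+1))$ of a polynomial $P$ of degree at most two. Let $\langle Mx,x\rangle$ be its quadratic part. With $P$ in place of $H$, the main term of (20) equals $\langle M(x-w),x-w\rangle$. Therefore $\Delta(q)=O(\kappa\delta\log(n+1))$.

Since $\kappa\delta=O\left(\kappa^7(e_\lambda(q)+2/\lambda)\right)$, these two estimates give (18). ■

**Remark 3.1.** *Large parameters are equivalent to small objectives. For fixed $\lambda$, the worst-case error over objectives of norm $s$ is $s\,e_{\lambda/s}(q)$. If $\Delta(q)>0$, then (18) shows that this error has exact order $s$ as $s\to0$. Staying at the center already achieves that order.*

We now show that both terms in the maximum in (18) have the right order.

**Proposition 3.2.** *The following quasi distances satisfy (10) with $\kappa=2$, and the stated bounds hold for every $\lambda>0$.*

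1. *For $0<\eta\le1$, we have $\operatorname{asym}(q_\eta)=\eta/4$ and $e_\lambda(q_\eta)\le8\operatorname{asym}(q_\eta)$.*
2. *Let $n\ge2$, $1<r<2$ and $n^{1/r-1/2}\le2$. For $q(z,x)=\|x-z\|_r$, we have $\Delta(q)>0$ and $e_\lambda(q)\le256\,\Delta(q)/\log n$.*

**Proof.** Condition (10) is immediate in the first case and follows from Hölder's inequality in the second. In both cases $D(z,x)=N(x-z)$, where $N$ is convex, continuously differentiable and positively homogeneous of degree two. We first show that $e_\lambda\le2\mu$ whenever
$$|\langle\nabla N(\xi),v\rangle-\langle\nabla N(v),\xi\rangle|\le\mu\|\xi\|\,\|v\|\quad\forall\,\xi,v\in\mathbf R^n. \tag{21}$$

Let $\|a\|=1$, let $p$ minimize $\langle a,\cdot\rangle+\lambda D(z,\cdot)$ on $B_1$, and put $v=p-z$. Then
$$\langle a+\lambda\nabla N(v),x-p\rangle\ge0\quad\forall\,x\in B_1. \tag{22}$$
Taking $x=z$ and using $\langle\nabla N(v),v\rangle=2N(v)\ge\|v\|^2$, we get $\lambda\|v\|\le1$.

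Let $\xi=x-p$. For $0\le s\le1$, the vector $\xi+sv$ is a difference of two points of $B_1$, so its norm is at most $2$. By (21),
$$N(\xi+v)-N(\xi)=\int_0^1\langle\nabla N(\xi+sv),v\rangle\,ds\ \ge\ \langle\nabla N(v),\xi\rangle+N(v)-2\mu\|v\|.$$
Together with (22), this shows that the left side of (4) is at least $-2\mu$.

For $q_\eta$, the left side of (21) is $\eta|(\xi_1)_+v_1-(v_1)_+\xi_1|$, so we may take $\mu=\eta$. Also $|q_\eta^2(z,x)-q_\eta^2(x,z)|=\eta(x_1-z_1)^2$. This proves 1.

For 2, concavity gives $0\le\tau^{r-1}-\tau\le2-r$ for $\tau\in[0,1]$. If $\|\xi\|_r=\|v\|_r=1$, the left side of (21) is therefore at most
$$\sum_i\left||\xi_i|^{r-1}|v_i|-|v_i|^{r-1}|\xi_i|\right|\le(2-r)\sum_i\max\{|\xi_i|,|v_i|\}^r\le2(2-r).$$
By homogeneity and $\|\cdot\|_r\le2\|\cdot\|$, inequality (21) holds with $\mu=8(2-r)$. Hence $e_\lambda(q)\le16(2-r)$.

It remains to estimate $\Delta(q)$. Consider two families of vectors of Euclidean norm $1/2$: the coordinate vectors divided by $2$, and the vectors $(\pm1,\dots,\pm1)/(2\sqrt n)$. Any quadratic form $\langle Mv,v\rangle$ has average $\operatorname{tr}M/(4n)$ on each family. On the other hand, $\|v\|_r^2$ equals $1/4$ on the first and $n^{2/r-1}/4$ on the second. Thus
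$$\Delta(q)\ge\frac{n^{2/r-1}-1}{8}\ge\frac{(2-r)\log n}{16},$$
and 2 follows. ■

The dimension-free estimate (21) for $r$ near $2$ is in the spirit of the estimates behind the twisted Hilbert space of Kalton and Peck (1979).

## 4 Application: How asymmetric costs to change can block the proximal process

Garcia Moreno et al. (2013) interpret the solutions of (2) as successive aspiration points of an agent whose cost to change is $q$. The next result shows that, for each non-Euclidean cost, this succession can fail to begin.

**Corollary 4.1.** *Suppose that $C$ is compact and convex, that $X$ has nonempty interior, and that $q$ satisfies* **P5** *and is not Euclidean on $X$. Then for every $\lambda'>0$ there are a bifunction $f(\widetilde u,u)=\langle a,x-\widetilde x\rangle$ and a point $u^0\in C$ such that the first subproblem (2) has no solution for any $\lambda_0\ge\lambda'$.*

**Proof.** By Theorem 3.2, some objective $\bar a$ is not admissible. Hence there are $z\in X$ and $\Lambda>0$ with $S_\lambda(z,\bar a)=\emptyset$ for all $\lambda\ge\Lambda$. Since $S_\lambda(z,s\bar a)=S_{\lambda/s}(z,\bar a)$ for $s>0$, it suffices to take $a=(\lambda'/\Lambda)\bar a$ and $x^0=z$. ■

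**Remark 4.1.** *This bifunction is monotone, and both the problem and its dual have solutions. It meets all the assumptions on the data in Corollary 3.1 of Garcia Moreno et al. (2013). The proof of that corollary obtains solvability of the subproblems from their Proposition 3.1, but does not verify the pseudoconvexity of the regularized bifunction which that proposition requires. Corollary 4.1 shows that this step cannot be repaired for any non-Euclidean $q$. Their Theorems 3.1 and 3.2 assume solvability and are not contradicted.*

For the weighted costs of Example 2.2 and no constraints, the failure occurs for every variational inequality.

**Proposition 4.1.** *Let $C=X=\mathbf R^n$ with $n\ge2$, and let $q$ be as in Example 2.2. Let $f(p,x)=\langle F(p),x-p\rangle$ for an arbitrary mapping $F:\mathbf R^n\to\mathbf R^n$. If $F(x^k)\ne0$, then (2) has no solution for any $\lambda_k>0$.*

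**Proof.** Suppose that $p$ is a solution. Put $v=p-x^k$, $b=-F(p)/\lambda_k$ and $N=q^2(0,\cdot)/2$. Then
$$N(v+\xi)-N(\xi)-N(v)\ge\langle b,\xi\rangle\quad\forall\,\xi\in\mathbf R^n. \tag{23}$$
If $v=0$, then $b=0$, which contradicts $F(x^k)\ne0$. After reflecting and permuting the coordinates, and the weights with them, we may assume that $v\ge0$ and $v_1>0$.

Let $A=\sum_{i\ne2}c_i^-v_i>0$, and let $d$ be the second coordinate vector. In (23), take $\xi=sd-v$, divide by $|s|$, and let $s\to-\infty$ and $s\to+\infty$. This gives
$$0<c_2^-(A+c_2^-v_2)\le b_2\le c_2^+(c_2^+v_2-A). \tag{24}$$
In particular $v_2>0$. Now take $\xi=sd$ in (23) and let $s\to0$ from both sides. We obtain $b_2=c_2^+q(0,v)\ge(c_2^+)^2v_2$, which contradicts (24). ■

**Remark 4.2.** *Curvature of the objective can restore solvability. Let $C=X$ be a convex body, $q=q_\eta$ and $f(p,x)=V(x)-V(p)$, with $V$ continuous and strongly convex of modulus $\lambda_k\eta$. Then $V+\lambda_kD(x^k,\cdot)$ is strongly convex of modulus $\lambda_k(1+\eta)$. Its minimizer $p$ solves (2), because $D(p,x)\le\frac{1+\eta}{2}\|x-p\|^2$. Non-Euclidean costs therefore remain usable on some restricted classes of problems.*

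## 5 Conclusions

On a convex body, a continuous quasi distance makes (2) solvable for all linear problems and all centers only if it is Euclidean. In that case the subproblem is the one of Konnov (2006) after a linear change of variables. Allowing errors enlarges this class only by approximation: on the ball and under **P5**, uniformly small errors for large parameters force $q^2$ to be nearly symmetric and nearly quadratic on an inner ball. For a fixed ratio $\beta/\alpha$, both estimates have the optimal order. We have not tried to optimize the power of $\kappa$ in (18), and we leave open the best estimate up to the boundary.
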